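\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\brs}{\mathcal{V}}
\newcommand{\tgt}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{\bf When Is Hamilton-Jacobi Safety Analysis via System Decomposition Exact? A Characterization and a Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hamilton-Jacobi (HJ) reachability certifies safety by computing a backward reachable set (BRS), at a cost exponential in the state dimension. Chen, Herbert and Tomlin showed that, for self-contained subsystems without disturbance, the BRS of an intersection of subsystem unsafe sets is the intersection of the subsystem BRSs. We determine how far this theorem extends. Consider a two-player game with Lipschitz dynamics and any finite number of overlapping groups of states, each with a state of its own. We prove that the decomposition is exact for all closed subsystem unsafe sets if and only if the Hamiltonian is self-contained on each group and subadditive across groups. Otherwise, for some unsafe set, no Boolean combination of boundedly many subsystem sets gives the BRS at all short horizons. If only subadditivity fails, by a bounded amount, the subsystem solutions still give two-sided bounds that are optimal to first order in the horizon. We also prove a worst-case dichotomy for two subsystems with $m$ private states each and a common clock. For every coupling of the inputs, either one intersection is always exact, or accuracy $\eps$ requires a union of $\Theta(\eps^{-m})$ intersections, as many as for an unstructured set. For reachable tubes without disturbance, the lower bound holds up to logarithms for every nonconstant coupling. We apply the results to the Dubins Car and the 6D Acrobatic Quadrotor.
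\end{abstract}

\section{Introduction}
Autonomous vehicles need safety guarantees that account for nonlinear dynamics and disturbances. Hamilton-Jacobi (HJ) reachability supplies them through the backward reachable set (BRS), the set of states from which the system can be forced into an unsafe set \cite{Mitchell05}. The BRS is obtained by solving a partial differential equation (PDE) on a grid, which is feasible only in a few dimensions.

Chen, Herbert and Tomlin \cite{CHT} reduced this cost without losing exactness. Their theorem assumes that the dynamics split into self-contained subsystems, which may share states and controls, and that the unsafe set is an intersection of subsystem unsafe sets. It concludes that the BRS is the intersection of the subsystem BRSs. They named three problems for later work: goal reaching, disturbances, and reachable tubes.

Chen et al.\ \cite{TAC} took up all three. They recover goals given as unions, and goals given as intersections when the controls are decoupled. With shared disturbances their BRSs are only conservative, and they leave open the conditions under which an intersection of goals can be recovered with shared controls. The error in this case is known as the leaking corner. It has been addressed by conservative corrections \cite{Lee19}, admissible control sets \cite{He23,Gong24}, and local full-dimensional updates where the subsystem values are close \cite{He25}. Recent exact decompositions for games \cite{Hirsch26} split the task and keep the full state space. The closest analytical result is that of Festa and Vinter \cite{FV}, on exit-time games with a union of targets. They show that the envelope of the individual values solves the HJ equation if the Hamiltonian is convex along their active generalized gradients, and they give a necessary condition when those values are $C^1$. Their criteria refer to the value functions of a given target.

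This paper replaces the hypothesis of \cite{CHT} by a condition on the dynamics that is \emph{necessary and sufficient} for exactness over all unsafe sets. The condition applies to two-player games and has versions for goals, unions and tubes. Its sufficiency is a finite-horizon counterpart of the criterion in \cite{FV}. The main contributions concern its failure: a converse that excludes every bounded Boolean reconstruction, an error bound that is sharp to first order in the horizon, and worst-case lower bounds that do not depend on the reconstruction method.

The material is arranged as follows.
\begin{itemize}
\item Sections \ref{sec:background} and \ref{sec:formulation} give the HJ background and the standing assumptions, and define the two conditions on the Hamiltonian.
\item Section \ref{sec:main} proves the error bound (Theorem \ref{thm:bound}) and the characterization (Theorem \ref{thm:iff}).
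\item Section \ref{sec:limits} proves the dichotomy for two subsystems (Theorem \ref{thm:dich}) and the lower bound for tubes (Theorem \ref{thm:tube}).
\item Section \ref{sec:examples} revisits the two models of \cite{CHT}, with disturbances added.
\end{itemize}

\section{Background}\label{sec:background}

\subsection{Full System Dynamics}
\begin{defn}[Game]
The state $z\in\R^n$ obeys
\begin{equation}\label{eq:dyn}
\dot z=f(z,u,d),\qquad u\in\mathcal U,\quad d\in\mathcal D,
\end{equation}
on $[t,0]$, with measurable inputs. The sets $\mathcal U,\mathcal D$ are nonempty compact subsets of Euclidean spaces. The map $f$ is continuous and $L$-Lipschitz in $z$, so $|f|\le C_f(1+|z|)$ for some $C_f$. The \emph{avoider} chooses $u$ and the \emph{seeker} chooses $d$.
\end{defn}

In a safety problem the controller is the avoider. In a goal-reaching problem it is the seeker. The setting of \cite{CHT} has no seeker.

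\subsection{Backward Reachable Sets and Tubes}
Write a closed unsafe set as $\tgt=\{l\le0\}$ with $l$ Lipschitz. One player uses nonanticipative strategies. Depending on which, the value and the Hamiltonian are
\begin{align*}
V(t,z)&=\inf_{d[\cdot]}\sup_{u(\cdot)}l(\zeta(0)), & H(z,p)&=\max_u\min_d\,p\cdot f(z,u,d),\\
\text{or}\quad V(t,z)&=\sup_{u[\cdot]}\inf_{d(\cdot)}l(\zeta(0)), & H(z,p)&=\min_d\max_u\,p\cdot f(z,u,d),
\end{align*}
where $\zeta$ is the trajectory with $\zeta(t)=z$. All results hold for either order of play. Note that $H$ is positively homogeneous in $p$.

\begin{defn}[BRS and BRT]
The BRS is $\brs(t)=\{z:V(t,z)\le0\}$. The backward reachable tube (BRT) is defined in the same way from the payoff $\min_{s\in[t,0]}l(\zeta(s))$.
\end{defn}

These are the states from which the seeker can force the system arbitrarily close to $\tgt$, so they do not depend on the choice of $l$. (See \cite{Level26} for the distinction between the sign of the value and exact attainment.) Without a seeker, $\brs(t)$ consists of the states from which every trajectory ends in $\tgt$, as in \cite{CHT}.

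\subsection{The Full Formulation}
Put $r=-t$ and $v(r,z)=V(-r,z)$. We use three standard facts.

\begin{enumerate}
\item[(F1)] The function $v$ is locally Lipschitz, and $v(r,\cdot)$ has Lipschitz constant at most $e^{Lr}\operatorname{Lip}(l)$. It is the unique continuous viscosity solution of
\begin{equation}\label{eq:hj}
v_r=H(z,\nabla v),\qquad v(0,\cdot)=l,
\end{equation}
and solutions with ordered initial data are ordered \cite{ES,BCD}.
\item[(F2)] (Hopf's formula \cite{BE}.) If $f$ does not depend on $z$ and $l(z)=\max_{p\in\Pi}p\cdot z$ with $\Pi$ compact and convex, then $v(r,z)=\max_{p\in\Pi}\{p\cdot z+rH(p)\}$.
\item[(F3)] The value of the BRT solves \eqref{eq:hj} with $\min\{0,H\}$ in place of $H$ \cite{Mitchell05}.\footnote{In either order of play this follows from the obstacle equation $\max\{v_r-H,v-l\}=0$: the value is nonincreasing in $r$, and it is constant on $[0,r]\times\{z\}$ whenever $v(r,z)=l(z)$.} This is the Hamiltonian of the game $\dot z=\vartheta f$ in which the seeker also chooses $\vartheta\in[0,1]$.
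\end{enumerate}

\section{Problem Formulation}\label{sec:formulation}

\subsection{Definitions}
\subsubsection{Subsystem States}
Let $P_1,\dots,P_k$, $k\ge2$, be projections onto groups of coordinates, and write $x_i=P_iz$. The groups may overlap in any pattern. We assume throughout that each group has a \emph{private} coordinate, belonging to no other group, as is the case in \cite{CHT}. A set $P_i^{-1}(A)$ is called a \emph{back projection}. An unsafe set is \emph{decomposable} if
\[
\tgt=\bigcap_{i}P_i^{-1}(\tgt_i)\qquad\text{with each $\tgt_i$ closed.}
\]

\subsubsection{Two Conditions on the Hamiltonian}
\begin{defn}
The Hamiltonian is \emph{self-contained} if
\begin{equation}\label{C1}\tag{C1}
H(z,P_i^\top p)=H(z',P_i^\top p)\qquad\text{for all $i$ and $p$, whenever } P_iz=P_iz'.
\end{equation}
It is \emph{subadditive across subsystems} if
\begin{equation}\label{C2}\tag{C2}
H\Big(z,\sum_iP_i^\top p_i\Big)\le\sum_iH(z,P_i^\top p_i)\qquad\text{for all }z,p_1,\dots,p_k.
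\end{equation}
\end{defn}

Under \eqref{C1}, \emph{subsystem $i$} is the game $\dot x_i=P_if(P_i^\top x_i,u,d)$. Its dynamics are $L$-Lipschitz, and its Hamiltonian $H_i$ satisfies $H_i(P_iz,p)=H(z,P_i^\top p)$. We write $V_i$, $v_i$ and $\brs_i$ for its values and BRS.

In \cite{CHT}, $P_if$ depends on the state only through $x_i$, which gives \eqref{C1}. Since there is no seeker, $H$ is convex in $p$, which gives \eqref{C2}.

\subsubsection{The Coupling Defect}
Let $\Delta=\{\lambda\in\R^k:\lambda\ge0,\ \sum_i\lambda_i=1\}$.

\begin{defn}[Defect]
For $\lambda\in\Delta$, let
\begin{equation}\label{eq:defect}
\delta(\lambda)=\sup_{z,\ |p_i|\le1}\Big\{H\Big(z,\sum_i\lambda_iP_i^\top p_i\Big)-\sum_i\lambda_iH(z,P_i^\top p_i)\Big\}.
\end{equation}
\end{defn}

We have $\delta\ge0$, and $\delta\equiv0$ exactly when \eqref{C2} holds. If $f$ is bounded, so is $\delta$. For bounded $\delta$, define
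\[
\Psi(\tau,a)=\sup_{\lambda\in\Delta}\{\lambda\cdot a+\tau\delta(\lambda)\}\quad(\tau\in\R,\ a\in\R^k),
\qquad \tau(r)=\int_0^re^{Ls}\,ds .
\]

\subsection{Goals of This Paper}
We ask for which games the identity
\begin{equation}\label{eq:recon}
\brs(t)=\bigcap_iP_i^{-1}(\brs_i(t))
\end{equation}
holds for every decomposable unsafe set. When it fails, we ask what the subsystem values still determine, and whether a more elaborate reconstruction can replace it.

\section{Exact Decomposition}\label{sec:main}
We begin with two lemmas. The first describes the value near a corner of the unsafe set over a short horizon.

\begin{lem}\label{lem:corner}
Fix $z$ and a compact convex set $\Pi\subset\R^n$, and let $l(z')=\max_{p\in\Pi}p\cdot(z'-z)$. For every $y\in\R^n$,
\[
\lim_{r\downarrow0}\frac{v(r,z+ry)}{r}=\max_{p\in\Pi}\{p\cdot y+H(z,p)\}.
\]
\end{lem}

\begin{proof}
Replace $f$ by the state-independent field $f(z,\cdot,\cdot)$. This moves the endpoint of a trajectory of duration $r$ from $z+ry$ by $O(r^2)$, uniformly in the inputs. The value therefore changes by $O(r^2)$. Now apply (F2).
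\end{proof}

The second lemma smooths $\Psi$ while preserving a differential inequality.

\begin{lem}\label{lem:smooth}
Suppose $\delta\le\bar\delta<\infty$. For every $\eta>0$ there is a Lipschitz $C^1$ function $F(\tau,a)$ with $|F-\Psi|\le\eta$ and
\[
\nabla_aF\in\Delta,\qquad F_\tau\ge\delta(\nabla_aF)\qquad\text{for }\tau\ge0.
\]
\end{lem}

\begin{proof}
Let $K\subseteq[0,\bar\delta]\times\Delta$ be the closed convex hull of the points $(\delta(\lambda),\lambda)$. Its support function is $\Psi$. For $\theta>0$ put
\[
F(\tau,a)=\max_{(\sigma,\lambda)\in K}\Big\{\sigma\big(\tau+\theta(\bar\delta+1)\big)+\lambda\cdot a-\tfrac\theta2(\sigma^2+|\lambda|^2)\Big\}.
\]
Then $F\to\Psi$ uniformly as $\theta\to0$. By strict concavity the maximizer $(\sigma,\lambda)$ is unique and depends continuously on $(\tau,a)$, and it equals $\nabla F$. For $\tau\ge0$ the objective is strictly increasing in $\sigma\in[0,\bar\delta]$. Since $(\delta(\lambda),\lambda)\in K$, the maximizer has $\sigma\ge\delta(\lambda)$.
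\end{proof}

\begin{thm}[Two-sided reconstruction]\label{thm:bound}
Suppose \eqref{C1} holds and $\delta$ is bounded. Let $l(z)=\max_il_i(P_iz)$ with each $l_i$ $1$-Lipschitz. Then for all $t\le0$ and all $z$,
\begin{equation}\label{eq:bound}
\max_iV_i(t,x_i)\ \le\ V(t,z)\ \le\ \sup_{\lambda\in\Delta}\Big\{\sum_i\lambda_iV_i(t,x_i)+\tau(|t|)\,\delta(\lambda)\Big\}.
\end{equation}
The lower bound is attained by constant $l_i$. The upper bound is optimal to first order in the following sense. For every $a\in\R^k$ and $\eta>0$ there is a state $z$ such that, for each small $r>0$, some affine $1$-Lipschitz functions $l_i$ give
\[
V_i(-r,x_i)=ra_i\ \text{ for all }i,\qquad V(-r,z)\ge\Psi(\tau(r),ra)-\eta r.
\]
\end{thm}

\begin{proof}
\emph{Lower bound.} A test function touching $v_i(r,P_iz)$ has a spatial gradient of the form $P_i^\top p$ at the contact point. By \eqref{C1}, $v_i(r,P_iz)$ is thus a viscosity solution of the full equation. Its initial datum is at most $l$, so (F1) gives the bound.

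\emph{Upper bound.} We adapt the doubling-of-variables argument of viscosity theory \cite{BCD}. Take $\eta$ and $F$ from Lemma \ref{lem:smooth}. Since $\eta$ is arbitrary, it suffices to prove
\begin{equation}\label{eq:claim}
v(r,z)\le F\big(\tau(r),(v_i(r,P_iz))_i\big)+\eta .
\end{equation}
This holds at $r=0$, because $\Psi(0,a)=\max_ia_i$. Suppose it fails at some point with $r<T$. For $\gamma>0$ set
\[
\rho(r,z)=\gamma e^{(4C_f+1)r}(1+|z|^2)+\frac{\gamma}{T-r},
\]
which satisfies
\begin{equation}\label{eq:rho}
\rho_r-C_f(1+|z|)|\nabla\rho|\ge\gamma .
\end{equation}
Treating $r\in[0,T)$, $r_i\in[0,T]$, $z$ and $x_i$ as independent variables, let
\[
\Phi=v(r,z)-F\big(\tau(r),(v_i(r_i,x_i))_i\big)-\rho(r,z)
-\frac1{2\eps}\sum_i\big(|r-r_i|^2+|P_iz-x_i|^2\big).
\]
Fix $\gamma$ so small that $\sup\Phi\ge\eta'$ for some $\eta'>\eta$ independent of $\eps$. The first two terms grow at most linearly. Hence, for $\eps\le1$, maximizers exist and lie in a fixed compact set on which $r<T$. It follows that $r-r_i\to0$ and $P_iz-x_i\to0$ at the maximizers as $\eps\to0$. Moreover, $r$ stays away from $0$, since otherwise \eqref{eq:claim} at $r=0$ would give $\eta'\le\eta$. So all the times are interior for small $\eps$.

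At a maximizer put $\lambda=\nabla_aF$, $\sigma_i=(r-r_i)/\eps$ and $q_i=(P_iz-x_i)/\eps$. Vary $(r_i,x_i)$ alone. As $F$ is $C^1$ and $v_i$ is locally Lipschitz, $(\sigma_i,q_i)$ is a subgradient of $\lambda_iv_i$ at $(r_i,x_i)$. By (F1),
\begin{equation}\label{eq:super}
q_i=\lambda_ip_i,\qquad |p_i|\le e^{Lr_i},\qquad \sigma_i\ge\lambda_iH_i(x_i,p_i)
\end{equation}
for some $p_i$. If $\lambda_i=0$, then $(\sigma_i,q_i)=0$ and we take $p_i=0$.

Next vary $(r,z)$ alone. Since $v$ is a subsolution,
\[
e^{Lr}F_\tau+\rho_r+\sum_i\sigma_i\le H\Big(z,\sum_iP_i^\top q_i+\nabla\rho\Big).
\]
Let $\bar r=\max_ir_i$. Lemma \ref{lem:smooth}, \eqref{eq:rho} and \eqref{eq:super} give the first inequality below. Homogeneity, \eqref{C1} and \eqref{eq:defect} give the second:
\begin{align*}
e^{Lr}\delta(\lambda)+\gamma
&\le H\Big(z,\sum_i\lambda_iP_i^\top p_i\Big)-\sum_i\lambda_iH_i(x_i,p_i)\\
&\le e^{L\bar r}\delta(\lambda)+Le^{L\bar r}\max_i|P_iz-x_i|.
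\end{align*}
Since $\delta$ is bounded, letting $\eps\to0$ yields $\gamma\le0$, a contradiction.

\emph{Optimality.} Choose $\lambda$, $z$ and $|p_i|\le1$ such that
\[
E:=\lambda\cdot a+H\Big(z,\sum_i\lambda_iP_i^\top p_i\Big)-\sum_i\lambda_iH(z,P_i^\top p_i)>\Psi(1,a)-\eta .
\]
Let $l_i(x)=p_i\cdot(x-P_iz)+c_i(r)$, with the constant chosen so that $v_i(r,P_iz)=ra_i$. By Lemma \ref{lem:corner}, $c_i(r)/r\to a_i-H(z,P_i^\top p_i)$. Now $l$ dominates the affine function $\sum_i\lambda_il_i\circ P_i$. Applying the lemma to this function gives $\liminf_{r\downarrow0}v(r,z)/r\ge E$. Finally, $\Psi(\tau(r),ra)/r\to\Psi(1,a)$.
\end{proof}

We can now characterize exactness. The next theorem assumes no subsystem structure on $f$.

\begin{thm}[Characterization of exact decomposition]\label{thm:iff}
For the game \eqref{eq:dyn} and groups of coordinates that each have a private coordinate, the following are equivalent.
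\begin{enumerate}
\item[(a)] The Hamiltonian satisfies \eqref{C1} and \eqref{C2}.
\item[(b)] There are games in the variables $x_i$ such that $V(t,z)=\max_iV_i(t,x_i)$ for all $t,z$ whenever $l=\max_il_i\circ P_i$ with each $l_i$ Lipschitz.
\item[(c)] There are games in the variables $x_i$ such that \eqref{eq:recon} holds for all closed sets $\tgt_i$ and all $t\le0$.
\item[(d)] For every decomposable unsafe set there is an $N$ such that, for all $t<0$ close to $0$, $\brs(t)$ is a Boolean combination of at most $N$ back projections. The back-projected sets are arbitrary and may depend on $t$.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{thm:bound} with $\delta\equiv0$ gives (a)$\Rightarrow$(b), after scaling $l$. Taking zero sublevel sets gives (b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is immediate. It remains to show that (d) fails when (a) does.

\emph{Step 1: a counting argument.} Fix a decomposable unsafe set. Suppose we have points $z_r(\alpha,\beta)$ such that, for each $r$, $P_1z_r$ depends only on $\alpha$ and every other $P_jz_r$ depends only on $\beta$. Suppose also that
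\[
v(r,z_r(\alpha,\beta))/r\to\psi(\alpha,\beta)\qquad\text{pointwise as }r\downarrow0.
\]
Call $\alpha,\alpha'$ \emph{separated} if $\psi(\alpha,\beta)\psi(\alpha',\beta)<0$ for some $\beta$. We claim that (d) fails if infinitely many values of $\alpha$ are pairwise separated.

Given $N$, take $2^N+1$ such values and one witness $\beta$ for each pair. For small $r$, the sign of $v$ agrees with that of $\psi$ at these finitely many witnesses. Consider any $N$ back projections. Two of the values, $\alpha$ and $\alpha'$, have the same membership pattern in those coming from group $1$. For every $\beta$, the points $z_r(\alpha,\beta)$ and $z_r(\alpha',\beta)$ then have the same pattern in all $N$ sets. For their witness, exactly one of the two points is in $\brs(-r)$. This proves the claim.

\emph{Step 2: failure of \eqref{C1}.} After relabeling, there are $z,z',p$ with $P_1z=P_1z'$ such that the continuous function
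\[
h(\beta)=H\big(z+\beta(z'-z),P_1^\top p\big),\qquad\beta\in[0,1],
\]
is not constant. Perturbing $p$, we may assume that it has a nonzero private component. A multiple $\ee$ of the corresponding coordinate vector satisfies $p\cdot P_1\ee=1$ and $P_j\ee=0$ for $j\ne1$. Take
\[
l=p\cdot P_1(\,\cdot-z),\qquad z_r(\alpha,\beta)=z+\beta(z'-z)+r\alpha\ee .
\]
The unsafe set is decomposable, with $\tgt_j$ the whole space for $j\neq1$. Lemma \ref{lem:corner}, applied at $z+\beta(z'-z)$, gives $\psi=\alpha+h(\beta)$. Any two points of the nontrivial interval $-h([0,1])$ are separated, so Step 1 applies.

\emph{Step 3: failure of \eqref{C2}.} Fix a state $z$ at which \eqref{C2} fails. Let $I$ be a minimal set of indices for which some $(p_i)_{i\in I}$, extended by zeros, violates it at $z$. Then $|I|\ge2$, and we may assume $1\in I$. After a perturbation, each $p_i$ has a nonzero private component. Choose $\ee_i$ with $p_i\cdot P_i\ee_i=1$ and $P_j\ee_i=0$ for $j\neq i$.

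Put $h_i=H(z,P_i^\top p_i)$. For $\lambda\in\Delta$ supported on $I$, let
\[
g(\lambda)=H\Big(z,\sum_{i\in I}\lambda_iP_i^\top p_i\Big)-\sum_{i\in I}\lambda_ih_i .
\]
This function is Lipschitz, zero at the vertices and positive at the barycenter. By minimality of $I$, it is nonpositive where $\lambda_1=0$. Hence, for some $C>0$,
\begin{equation}\label{eq:g}
g(\lambda)\le C\min\{\lambda_1,1-\lambda_1\}.
\end{equation}
Take $l=\max_{i\in I}p_i\cdot P_i(\,\cdot-z)$ and
\[
z_r(\alpha,\beta)=z+r(\alpha-h_1)\ee_1+r\sum_{j\in I\setminus\{1\}}(\beta-h_j)\ee_j .
\]
Lemma \ref{lem:corner} gives $\psi(\alpha,\beta)=\max_\lambda\{\lambda_1\alpha+(1-\lambda_1)\beta+g(\lambda)\}$. For $\alpha<0$ define
\[
\beta^*(\alpha)=\inf_{\lambda:\ \lambda_1<1}\frac{-\lambda_1\alpha-g(\lambda)}{1-\lambda_1}.
\]
If $\beta>\beta^*(\alpha)$, then $\psi(\alpha,\beta)>0$. If $\beta<\beta^*(\alpha)$, then every term in the maximum is negative, so $\psi(\alpha,\beta)<0$. Thus $\alpha$ and $\alpha'$ are separated whenever $\beta^*(\alpha)\ne\beta^*(\alpha')$.

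By \eqref{eq:g}, $\beta^*\ge-C$, and $\beta^*(\alpha)=0$ for $\alpha\le-C$. The barycenter shows that $\beta^*(\alpha)<0$ for $\alpha$ near $0$. Being finite and concave, $\beta^*$ is continuous on $(-\infty,0)$. It therefore takes infinitely many values, and Step 1 applies.
\end{proof}

\begin{cor}[Unions and tubes]\label{cor:all}
Theorem \ref{thm:iff} holds for each of the following problems with the stated version of (a). For unions, maxima and intersections are replaced by minima and unions.
\begin{center}
\begin{tabular}{lll}
\hline
Object & Unsafe set or goal & Condition (a)\\
\hline
BRS & intersection & \eqref{C1} and \eqref{C2} for $H$\\
BRS & union & \eqref{C1} and the reverse of \eqref{C2} for $H$\\
BRT & intersection & \eqref{C1} and \eqref{C2} for $\min\{0,H\}$\\
BRT & union & \eqref{C1} and the reverse of \eqref{C2} for $\min\{0,H\}$\\
\hline
\end{tabular}
\end{center}
\end{cor}

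\begin{proof}
Exchanging the players and replacing $l$ by $-l$ changes the value to $-V$ and the Hamiltonian to $-H(z,-p)$. This gives (a)$\Rightarrow$(b) for unions. The proof of (d)$\Rightarrow$(a) uses only strict signs of the value, so it transfers as well. The last two rows follow from the first two by (F3).
\end{proof}

With one player, the conditions have a geometric form. Part 2 below gives the conditions left open in \cite[Sec.~IV]{TAC}, when exactness is required for all targets.

\begin{cor}[One player]\label{cor:one}
Suppose there is a control and no disturbance. Let $\mathcal F(z)$ be the convex hull of the velocities available at $z$.
\begin{enumerate}
\item The BRS for avoiding an intersection, or for reaching a union, decomposes for all closed $\tgt_i$ if and only if each $P_i\mathcal F(z)$ depends only on $x_i$.
\item The BRS for reaching an intersection, or for avoiding a union, decomposes for all closed $\tgt_i$ if and only if, in addition,
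\[
\{(P_1w,\dots,P_kw):w\in\mathcal F(z)\}=P_1\mathcal F(z)\times\dots\times P_k\mathcal F(z)\qquad\text{for all }z.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Either $H(z,p)$ or $-H(z,-p)$ is the support function of $\mathcal F(z)$, so \eqref{C1} is the condition in part 1. Support functions are subadditive. The inequality required in part 1 is therefore automatic, and the one required in part 2 is equivalent to equality in \eqref{C2}. That equality says that the two displayed compact convex sets have the same support function.
\end{proof}

The results of this section give the following procedure.

\begin{alg}[Decomposition for games]
Assume \eqref{C1}, a bounded defect, and a decomposable unsafe set.
\begin{enumerate}
\item Represent each $\tgt_i$ by a $1$-Lipschitz function and solve \eqref{eq:hj} for each subsystem.
\item If \eqref{C2} holds, return \eqref{eq:recon}, which is exact.
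\item Otherwise, declare $z\notin\brs(t)$ if $\max_iV_i>0$, and $z\in\brs(t)$ if $\Psi(\tau(|t|),(V_i)_i)\le0$. The remaining states are undecided. Any upper bound on $\delta$ may be used in $\Psi$.
\end{enumerate}
\end{alg}

\section{Limits of Decomposition}\label{sec:limits}
Theorem \ref{thm:iff} leaves room for approximate methods that use many subsystem sets, or that let the subsystem computations exchange information. We now bound what such methods can achieve for $k=2$.

\begin{defn}[Input coupling]
An \emph{input coupling} is a pair $b=(b_1,b_2)$ of continuous vector-valued functions on $\mathcal U\times\mathcal D$, together with an order of play. Put
\[
G(q_1,q_2)=\max_u\min_d\,\{q_1\cdot b_1(u,d)+q_2\cdot b_2(u,d)\},
\]
with $\max$ and $\min$ exchanged for the other order. A game is \emph{driven by $b$} if $\dot x_i=g_i(x_i)+B_i(x_i)b_i(u,d)$ for $i=1,2$, for some drifts $g_i$ and matrix gains $B_i$.
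\end{defn}

\begin{defn}[Test problem]
Fix $b$ and $m\ge1$. A \emph{test problem} consists of
\begin{itemize}
\item a game driven by $b$ with $x_i=(y_i,c)$, $y_i\in\R^m$, $\dot c=1$, $|f|\le2$ and $L\le1$;
\item closed unsafe sets $\tgt_i$ that meet $[0,1]^{m+1}$, with $l_i=\dist(\cdot,\tgt_i)$ and $l=\max_il_i\circ P_i$;
\item finite nonempty initial sets $Y_i\subset[0,1]^m$.
\end{itemize}
Its \emph{safety margin} $\mu$ is the minimum of $V(-1,\cdot)$ over $Y_1\times Y_2\times\{0\}$. A \emph{piece} is a set $P_1^{-1}(A)\cap P_2^{-1}(A')$ with $A,A'$ arbitrary. An \emph{$\eps$-cover} is a union of pieces that contains $\brs(-1)\cap([0,1]^{2m}\times\{0\})$ and lies within distance $\eps$ of $\brs(-1)$.
\end{defn}

Any set at all has an $\eps$-cover with $O(\eps^{-m})$ pieces. Indeed, cut the range of $y_1$ into cubes of diameter at most $\eps$, and pair each cube with the values of $y_2$ that occur over it. Here and below, implied constants depend only on $b$ and $m$.

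We use three facts from combinatorics and complexity theory.
\begin{enumerate}
\item[(F4)] For $N\ge2$ and $J=\lfloor64\ln N\rfloor+1$, there are $S_1,\dots,S_N\subseteq\{1,\dots,J\}$ with $|S_j\setminus S_{j'}|\ge J/8$ for all $j\ne j'$. (For uniformly random sets, Hoeffding's inequality bounds the failure probability by $N^2e^{-J/32}<1$.)
\item[(F5)] Two parties holding subsets of $\{1,\dots,N\}$ must exchange $\Omega(N)$ bits in the worst case to decide disjointness with probability $2/3$ \cite{KS}.
\item[(F6)] Assume the Strong Exponential Time Hypothesis (SETH). For every $\kappa>0$ there is a $C$ such that no algorithm decides in time $O(N^{2-\kappa})$ whether two lists of $N$ subsets of $\{1,\dots,\lceil C\log N\rceil\}$ contain a disjoint pair, one set from each list \cite{IPZ,Williams}.
\end{enumerate}

The next lemma turns any failure of subadditivity into a test of disjointness. Divide $[0,1]^m$ into $N=h^{-m}$ cubes $Q_j$ of side $h$ with centers $o_j$. Write $z_{jj'}=(o_j,o_{j'},0)$, and let $\ee$ be the first unit vector of $\R^m$. In all constructions below, $Y_1=Y_2=\{o_1,\dots,o_N\}$.

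\begin{lem}\label{lem:gadget}
Suppose $G(q_1,q_2)>G(q_1,0)+G(0,q_2)$ for some $q_1,q_2$. Then there is $\gamma\in(0,1]$, depending only on $b$, with the following property. Let $J\le1/h$, let $S_{i,j}\subseteq\{1,\dots,J\}$ for $i=1,2$ and $j\le N$, and let $A_1,A_2\subseteq\{1,\dots,N\}$ be nonempty. There is a test problem, with dynamics independent of $A_1,A_2$ and with $\tgt_i$ determined by $A_i$, such that
\begin{enumerate}
\item $V(-1,z_{jj'})\ge h/2$ if $j\notin A_1$ or $j'\notin A_2$;
\item $V(-1,z_{jj'})=0$ if $j\in A_1$, $j'\in A_2$ and $S_{1,j}\cap S_{2,j'}=\emptyset$;
\item $V(-1,z_{jj'})\ge\gamma h\,|S_{1,j}\cap S_{2,j'}|/(16J)$ for all $j,j'$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $w_1=q_1\cdot b_1-G(q_1,0)$ and $w_2=q_2\cdot b_2-G(0,q_2)$. Scale $(q_1,q_2)$ so that $|w_i|\le1$, and let $2\gamma=G(q_1,q_2)-G(q_1,0)-G(0,q_2)$. The static games with payoffs $w_1$, $w_2$ and $w_1+w_2$ have values $0$, $0$ and $2\gamma$. On any prescribed time interval, either player can enforce the value of any one of these three games at every instant. One player does so with a constant input, and the other with a Borel response to the opponent's current input.

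Divide $[0,1]$ into $J$ equal slots, and let $\Lambda_\nu$ be the symmetric tent function of height $1$ on slot $\nu$. Its integral is $1/(2J)$. Let $\chi_j(y)=\min\{h/8,\frac12\dist(y,\R^m\setminus Q_j)\}$, and define
\begin{gather*}
\dot y_i=\Big(\sum_j\chi_j(y_i)\sum_{\nu\in S_{i,j}}\Lambda_\nu(c)\Big)w_i\,\ee,\\
\tgt_i=\{o_j-\xi\ee:\ j\in A_i,\ 0\le\xi\le h/16\}\times\R .
\end{gather*}
The factor in parentheses is at most $h/8$, is $\frac12$-Lipschitz in $y_i$, and is $\frac14$-Lipschitz in $c$. So this is a test problem.

Start from $z_{jj'}$. Each $y_i$ moves by at most $h/16$, and so stays where its cutoff equals $h/8$. The final displacements along $\ee$ are
\[
\xi_1=\frac h8\sum_{\nu\in S_{1,j}}\int_0^1\Lambda_\nu w_1\,dc,\qquad
\xi_2=\frac h8\sum_{\nu\in S_{2,j'}}\int_0^1\Lambda_\nu w_2\,dc .
\]
If $j\notin A_1$ or $j'\notin A_2$, the payoff is at least $h/2$. This proves part 1, and part 3 in that case. Otherwise the payoff is $\max\{\xi_1,\xi_2,0\}$.

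If the two sets are disjoint, the seeker keeps $w_1\le0$ on the slots of $S_{1,j}$ and $w_2\le0$ on those of $S_{2,j'}$. This proves part 2. For part 3, the avoider keeps $w_1+w_2\ge2\gamma$ on the common slots, and $w_i\ge0$ on the slots where only subsystem $i$ moves. Then $\xi_1+\xi_2\ge\gamma h|S_{1,j}\cap S_{2,j'}|/(8J)$.
\end{proof}

\begin{thm}[Dichotomy]\label{thm:dich}
Fix an input coupling $b$ and $m\ge1$.

If $G(q_1,q_2)\le G(q_1,0)+G(0,q_2)$ for all $q_1,q_2$, then every game driven by $b$ decomposes exactly. In every test problem the BRS is a single piece, and
\[
\mu=\max_i\min_{y\in Y_i}V_i(-1,(y,0)).
\]
In particular, the subsystems need to exchange only $O(\log(1/\eps))$ bits to find $\mu$ within $\eps$.

Otherwise, the following hold.
\begin{enumerate}
\item[(i)] For each small $\eps$, there is a test problem for which every $\eps$-cover has $\Omega(\eps^{-m})$ pieces.
\item[(ii)] For each small $\eps$, there are dynamics and initial sets for which two parties holding $\tgt_1$ and $\tgt_2$ must exchange $\Omega(\eps^{-m})$ bits, in the worst case, to find $\mu$ within $\eps$ with probability $2/3$.
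\item[(iii)] Under SETH, for no $\kappa>0$ does a deterministic algorithm find $\mu$ within $\eps$ in time $O(\eps^{-2m+\kappa})$. This holds on an explicit family of test problems specified by tables of $O(\eps^{-m})$ bits.
\end{enumerate}
\end{thm}

Part (i) matches the bound for an arbitrary set. The quantities $\eps^{-m}$ and $\eps^{-2m}$ in (ii) and (iii) are the sizes of grids of spacing $\eps$ on the private states of one subsystem and of both.

\begin{proof}
A game driven by $b$ has
\[
H(z,P_1^\top p_1+P_2^\top p_2)=p_1\cdot g_1+p_2\cdot g_2+G(B_1^\top p_1,B_2^\top p_2).
\]
In the first case \eqref{C1} and \eqref{C2} therefore hold, and Theorem \ref{thm:iff} applies. The subsystem minima are bounded in terms of $m$, so each can be sent in $O(\log(1/\eps))$ bits. In the second case we use Lemma \ref{lem:gadget}.

(i) Let $1/h=\lfloor\gamma/(400\eps)\rfloor$ and take $J,S_j$ from (F4). Then $J\le1/h$ for small $\eps$. Let $S_{1,j}=S_j$, let $S_{2,j}$ be the complement of $S_j$, and let $A_i=\{1,\dots,N\}$. The lemma gives
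\[
V(-1,z_{jj})=0,\qquad V(-1,z_{jj'})\ge\gamma h/128>3\eps\quad(j\ne j').
\]
By (F1), $V(-1,\cdot)$ has Lipschitz constant at most $e<3$. So for $j\neq j'$, the point $z_{jj'}$ is farther than $\eps$ from $\brs(-1)$. We conclude by the fooling-set argument \cite{KN}. A piece containing $z_{jj}$ and $z_{j'j'}$ also contains $z_{jj'}$. Hence the $N=\Omega(\eps^{-m})$ points $z_{jj}$ lie in distinct pieces of any $\eps$-cover.

(ii) Keep these dynamics and let $A_1,A_2$ vary. Then $\mu=0$ if $A_1\cap A_2\neq\emptyset$, and $\mu>3\eps$ otherwise. Apply (F5); each party can report an empty set with one bit.

(iii) We may assume $\kappa<m$. Take two lists as in (F6). Repeating entries, and changing $N$ by a bounded factor, we may assume $N=h^{-m}$ with $1/h$ an integer. Use the lists as the sets $S_{i,j}$, with $A_i=\{1,\dots,N\}$. Here $J=O(\log N)$, so $J\le1/h$ for large $N$. Then $\mu=0$ if there is a disjoint pair, and $\mu\ge\gamma h/(16J)$ otherwise. An accuracy $\eps=\Theta(h/J)$ distinguishes the two cases, and the tables have $2NJ=O(\eps^{-m})$ bits. The assumed algorithm would take time $N^{2-\kappa/m}(\log N)^{O(1)}$ for every $C$, contradicting (F6).
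\end{proof}

We now return to the setting of \cite{CHT}, which has no seeker. There the BRS is always one piece. Tubes behave differently, even when the control acts on only one subsystem.

\begin{thm}[Tubes]\label{thm:tube}
Suppose there is no seeker and $b$ is not constant. Define covers and margins using the BRT and its value. Then (i) and (ii) of Theorem \ref{thm:dich} hold with $(\eps\log(1/\eps))^{-m}$ in place of $\eps^{-m}$, and (iii) holds as stated.
\end{thm}

\begin{proof}
Say $b_1$ is not constant. Choose an affine function $w$ of $b_1$ with minimum $0$ and maximum $1$ over $\mathcal U$. Let
\[
\dot y_1=h\max\{0,\min\{c,\tfrac12-c\}\}\,w\,\ee,\qquad\dot y_2=0 .
\]
Starting from $c=0$, the possible displacements of $y_1$ along $\ee$ at $c=\frac12$ fill the interval $[0,h/16]$. After that, $y_1$ is constant.

Take nonempty sets $S_{i,j}\subseteq\{1,\dots,J\}$ and $A_i\subseteq\{1,\dots,N\}$, and put $c_\nu=\frac12+\frac{\nu}{2J}$. For each $j$, divide $[0,h/16]$ into equal closed intervals $I_{j,\nu}$ indexed by $\nu\in S_{1,j}$. Define
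\begin{align*}
\tgt_1&=\{(o_j+\xi\ee,c_\nu):\ j\in A_1,\ \nu\in S_{1,j},\ \xi\in I_{j,\nu}\},\\
\tgt_2&=\{(o_j,c_\nu):\ j\in A_2,\ \nu\in S_{2,j}\}.
\end{align*}
We claim that the tube value at $z_{jj'}$ is $0$ if $j\in A_1$, $j'\in A_2$ and $S_{1,j}\subseteq S_{2,j'}$, and is at least $h/(32J)$ otherwise.

In the first case, every control gives a displacement in some $I_{j,\nu}$, and both subsystems are unsafe at $c=c_\nu$. If $j\notin A_1$ or $j'\notin A_2$, then $l\ge h/2$ at all times. In the remaining case, pick $\nu\in S_{1,j}\setminus S_{2,j'}$ and steer to the midpoint of $I_{j,\nu}$. While $|c-c_\nu|\le1/(4J)$, subsystem 2 is at distance at least $\min\{h,1/(4J)\}$ from $\tgt_2$. At all other times, subsystem 1 is at distance at least
\begin{itemize}
\item $1/(4J)$ from the segment of $\tgt_1$ indexed by $(j,\nu)$;
\item $1/(2J)$ from the other segments of cube $j$ if $c<\frac12$, and $h/(32J)$ from them if $c\ge\frac12$;
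\item $h/2$ from the segments of other cubes.
\end{itemize}
This proves the claim.

For (i) and (ii), take $S_{1,j}=S_{2,j}=S_j$ from (F4), so that containment holds exactly when $j=j'$. Let $1/h$ be the integer part of a small constant times $(\eps\log(1/\eps))^{-1}$. Then $h/(32J)>3\eps$. The tube value is also $e$-Lipschitz, so the previous arguments apply. For (iii), use the first list and the complements of the sets in the second, which turns disjointness into containment. Add one new common element to all these sets to make them nonempty, and argue as before.
\end{proof}

\begin{rem}
Table III of the arXiv version of \cite{TAC}, summarizing its Theorem 3, states that the BRT for avoidance is recovered exactly as the union of the BRSs over the horizon, provided these are nonempty. This requires further hypotheses. Let $\dot z_1=\dot z_2=u\in[1,2]$ and $\tgt=[0,10]^2$. For $0\le r\le1$, the BRS $\brs(-r)=[-r,10-2r]^2$ is nonempty and does not contain $(-1,8.5)$. Yet every trajectory from that state passes through $(0,9.5)\in\tgt$ within time $1$.
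\end{rem}

\section{Examples}\label{sec:examples}
The conditions and the defect can often be evaluated by hand. In this section $q$ denotes the costate, $\tau=\tau(|t|)$ and $s_+=\max\{s,0\}$. The functions $l_i$ are $1$-Lipschitz.

\subsection{Dubins Car}
Consider a car of unit speed with wind and a steering disturbance:
\[
\dot p_x=\cos\theta+d_x,\qquad\dot p_y=\sin\theta+d_y,\qquad\dot\theta=\omega+d_\theta .
\]
Here $|\omega|\le\bar\omega$, $|d_\theta|\le\bar d$, and the wind $(d_x,d_y)$ lies in a compact convex set $\mathcal W$. The subsystems are $(p_x,\theta)$ and $(p_y,\theta)$, and $\tau=e^{|t|}-1$. The Hamiltonian
\[
H=q_x\cos\theta+q_y\sin\theta+\min_{\mathcal W}(q_xd_x+q_yd_y)+(\bar\omega-\bar d)|q_\theta|
\]
satisfies \eqref{C1}. The wind term satisfies \eqref{C2} exactly when $\mathcal W$ is the product of its projections, and the last term does exactly when $\bar d\le\bar\omega$. The two terms involve different costates. So the decomposition is exact for all decomposable unsafe sets \emph{if and only if $\mathcal W$ is an axis-parallel rectangle and $\bar d\le\bar\omega$}. This includes shared steering disturbances, for which \cite{TAC} guarantees only an over-approximation.

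If $\bar d\le\bar\omega$ and $\mathcal W$ is a disc of radius $R$, then $\delta(\lambda)=R(1-|\lambda|)$. Theorem \ref{thm:bound} gives
\[
\big\{(V_1+R\tau)_+^2+(V_2+R\tau)_+^2\le R^2\tau^2\big\}\ \subseteq\ \brs(t)\ \subseteq\ \{V_1\le0,\ V_2\le0\}.
\]
In the plane of subsystem values, the inner bound is the quadrant with its corner rounded.

Goal reaching without disturbance is the case $\bar\omega=0$, $\mathcal W=\{0\}$, with $d_\theta$ as the control. Then $\delta(\lambda)=2\bar d\min\{\lambda_1,\lambda_2\}$, and
\begin{equation}\label{eq:leak}
0\le V-\max\{V_1,V_2\}\le\big(\bar d\,\tau-\tfrac12|V_1-V_2|\big)_+ .
\end{equation}
The idea of locating leaking corners by a threshold on $|V_1-V_2|$ appears in \cite{He25}. Here the threshold $2\bar d\tau$ and the bound on the leak are both known before any PDE is solved.

\subsection{The 6D Acrobatic Quadrotor}
Take the model of \cite{CHT}, with subsystems $(p_x,v_x,\phi,\omega)$ and $(p_y,v_y,\phi,\omega)$. Let each thrust range over an interval of half-length $\bar T$. Add the following independent disturbances: errors of size at most $\bar e\le\bar T$ in each thrust, wind accelerations bounded by $\bar w_x$ and $\bar w_y$, and an angular acceleration bounded by $\bar d$. Condition \eqref{C1} holds. Up to terms linear in $q$,
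\begin{gather*}
H=2(\bar T-\bar e)\max\{|\alpha|,|\beta|\}-\bar w_x|q_{v_x}|-\bar w_y|q_{v_y}|-\bar d\,|q_\omega|,\\
\alpha=\frac{q_{v_y}\cos\phi-q_{v_x}\sin\phi}{M},\qquad\beta=\frac{\ell\,q_\omega}{I_{yy}},
\end{gather*}
where $M$, $\ell$ and $I_{yy}$ are the mass, arm length and moment of inertia.

The thrust term is convex, and the wind terms are additive across subsystems. Hence for $\bar d=0$ the 6D BRS is obtained exactly from two 4D games, although both subsystems feel the thrust errors.

For $\bar d>0$, take $\phi=\pi/4$ and subsystem costates with $(\alpha,\beta)=(1,1)$ and $(1,-1)$. The thrust term is additive on this pair, so the last term violates \eqref{C2}. In contrast with the car, an arbitrarily small independent angular disturbance destroys exactness for some unsafe set, however large the control authority. Since $\delta(\lambda)\le2\bar d\min\{\lambda_1,\lambda_2\}$, the error still obeys \eqref{eq:leak}.

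\subsection{A Coupled Disturbance That Cannot Be Cancelled}
Let $\dot z_i=g_i(z_i)+u_i+d_i$ for $i=1,\dots,n$, with $g_i$ Lipschitz, $\|u\|_1\le1$ and $\|d\|_2\le1$. The disturbance set is not a product, and it strictly contains the control set. The nonlinear part of $H$ is $\|q\|_\infty-\|q\|_2$, which is nonpositive and vanishes on the axes. So \eqref{C1} and \eqref{C2} hold, and $n$ scalar problems give the exact BRS of any product of closed sets.

\section{Conclusions and Future Work}
For Lipschitz two-player games in which each subsystem has a private state, the decomposition of \cite{CHT} is exact for all decomposable unsafe sets precisely under \eqref{C1} and \eqref{C2}. Under \eqref{C1} and a bounded defect, the same subsystem computations give two-sided bounds that are optimal to first order in the horizon. For two subsystems, every input coupling either always decomposes exactly or produces BRSs that are as costly to cover as arbitrary sets.

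A particular unsafe set may still decompose when \eqref{C2} fails. Also, the lower bounds of Section \ref{sec:limits} are worst-case statements, with Lipschitz data that vary on a scale tied to $\eps$. It remains open how much can be saved under uniform bounds on higher derivatives, and what form the dichotomy takes for two-player tubes or for more than two subsystems.

\end{document}
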